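\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled,lined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{| #1 \rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{lemagain}{Lemma \ref{lem:affine}}

\begin{document}

\title{Quantum learning of multilinear polynomials, one variable at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note gives a short proof of Montanaro's theorem that a multilinear polynomial of degree at most $d$ in $n$ variables over any finite field can be learned exactly with $1+\sum_{i=1}^d 2^{i-1}\binom{n}{i-1}$ quantum queries. The proof consists of one induction on $n$ and one inner product calculation. It needs no Fourier transform, phase kickback or iterated derivatives. For $n,d\ge 1$ it gives the sharper bound $2\sum_{i=0}^{d-1}\binom{n-1}{i}$.
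\end{abstract}


\section{Introduction}

Polynomial interpolation is a basic example of a learning problem for which quantum queries are more powerful than classical ones. Bernstein and Vazirani~\cite{bv} showed this for linear functions over $\F_2$, and Montanaro~\cite{montanaro} extended their result to multilinear polynomials of any constant degree over any finite field. Our purpose is to simplify the proof of this extension.

Let $\F_q$ be a finite field and write $[n]=\{1,\dots,n\}$. A \emph{multilinear polynomial of degree at most $d$} is a function $f:\F_q^n\to\F_q$ of the form
\[ f(x)=\sum_{S\subseteq[n],\,|S|\le d}\alpha_S\prod_{i\in S}x_i, \qquad \alpha_S\in\F_q. \]
Those of degree at most $1$ are called \emph{affine}. To \emph{learn} $f$ is to find its coefficients, given $q$, $n$, $d$ and an oracle for $f$. There are $\sum_{i=0}^d\binom{n}{i}$ coefficients and a classical query returns one field element, so an exact classical algorithm needs at least this many queries. For constant $d$, this number is $\Theta(n^d)$.

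A quantum query is an application of the unitary $O_f:\ket{x}\ket{y}\mapsto\ket{x}\ket{y+f(x)}$, for $x\in\F_q^n$ and $y\in\F_q$. As usual, only queries are counted: between them the algorithm may perform any unitaries and measurements, chosen according to earlier outcomes. It is \emph{exact} if it is correct with probability $1$. The main theorem of~\cite{montanaro} is that an exact quantum algorithm can learn $f$ with
\begin{equation}
\label{eq:old}
1+\sum_{i=1}^d 2^{i-1}\binom{n}{i-1}
\end{equation}
queries. For constant $d\ge1$ this is $O(n^{d-1})$. A separate lower bound~\cite[Proposition 1]{montanaro}, which we do not use, shows that this order of growth is optimal even with bounded error.

When $d=0$, the single query allowed by (\ref{eq:old}) clearly suffices. We prove all other cases in the following stronger form.

\begin{thm}
\label{thm:main}
Let $\F_q$ be a finite field and let $n,d\ge1$. An unknown multilinear polynomial $f:\F_q^n\to\F_q$ of degree at most $d$ can be learned by an exact quantum algorithm making
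\[ T(n,d):=2\sum_{i=0}^{d-1}\binom{n-1}{i}\;\le\;1+\sum_{i=1}^d 2^{i-1}\binom{n}{i-1} \]
queries to $f$.
\end{thm}

The proof in~\cite{montanaro} first treats linear functions, by phase kickback and the Fourier transform over $\F_q$. It then calculates the $(d-1)$-fold discrete derivatives of $f$, simulates each as an alternating sum of $2^{d-1}$ values of $f$, assembles the top-degree part of $f$ from them, and subtracts this part to lower the degree. We keep from that proof the reduction to degree one and the observation that a known polynomial can be subtracted from an oracle for free. The change is in what we subtract: we learn the restriction of $f$ to $x_n=0$ first, and remove it from the restriction to $x_n=1$. This lowers the degree without increasing the cost of a query. For fixed $d\ge2$ and large $n$, it also saves a factor of about $2^{d-2}$ over (\ref{eq:old}).

Splitting off one variable in this way is standard in coding theory. It is Plotkin's $(u\,|\,u+v)$ construction~\cite{plotkin}, which underlies recursive decoders for Reed-Muller codes~\cite{dumer} and inductive bounds on their covering radii~\cite{cl}. Other quantum algorithms for learning polynomials include that of R\"otteler~\cite{roetteler} for $q=d=2$, and that of Arunachalam, Bravyi, Dutt and Yoder~\cite{abdy} for $q=2$, which needs only $O(n^{d-1})$ copies of a phase state for constant $d$. For polynomials that need not be multilinear, Chen, Childs and Hung~\cite{cch} achieve success probability $1-O(1/q)$ with $\binom{n+d-1}{d-1}$ queries, a count which obeys a Pascal-type recurrence like ours. These three results allow a probability of error.


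\section{Proof of Theorem \ref{thm:main}}

The base case of the induction is a form of the Bernstein-Vazirani algorithm~\cite{bv}, known over general finite fields from~\cite{bcw,dhi}.

\begin{lem}
\label{lem:affine}
An affine function $f:\F_q^n\to\F_q$ can be learned exactly with two quantum queries.
\end{lem}

Appendix~\ref{sec:affine} proves this from scratch by a short counting argument.

For the inductive step, let $n,d\ge2$ and write the input to $f$ as $(x,t)$, with $x\in\F_q^{n-1}$ and $t\in\F_q$. Collecting the monomials that contain $t$ gives
\begin{equation}
\label{eq:split}
f(x,t)=g(x)+t\,h(x),
\end{equation}
where $g$ and $h$ are multilinear, of degrees at most $d$ and $d-1$ respectively. We learn them in that order.

\medskip
\begin{algorithm}[H]
\eIf{$n=1$ or $d=1$}{
Learn $f$ by Lemma~\ref{lem:affine}\;
}{
Recursively learn $g(x)=f(x,0)$, with parameters $(n-1,d)$\;
Recursively learn $h(x)=f(x,1)-g(x)$, with parameters $(n-1,d-1)$\;
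Output $g(x)+t\,h(x)$\;
}
\caption{Learning a multilinear $f$ in $n$ variables of degree at most $d$}
\label{alg:learn}
\end{algorithm}
\medskip

We show by induction on $n$, for all $d\ge1$ at once, that Algorithm~\ref{alg:learn} is exact and makes $T(n,d)$ queries. If $n=1$ or $d=1$, then $f$ is affine and $T(n,d)=2$, so this is Lemma~\ref{lem:affine}.

Otherwise, each query to $g$ or $h$ costs \emph{one} query to $f$. To apply $O_g$, apply $O_f$ with the register for $t$ set to $\ket{0}$. To apply $O_h$, apply $O_f$ with that register set to $\ket{1}$, followed by $\ket{x}\ket{y}\mapsto\ket{x}\ket{y-g(x)}$. The latter map needs no query, because by then $g$ is known. By induction both recursive calls are exact, so by (\ref{eq:split}) the output is $f$. By Pascal's rule, the number of queries is
\[ T(n-1,d)+T(n-1,d-1)=T(n,d). \]

Finally,
\[ T(n,d)=2+\sum_{i=1}^{d-1}2\binom{n-1}{i}\le 2+\sum_{i=1}^{d-1}2^i\binom{n}{i}, \]
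and the right-hand side equals (\ref{eq:old}). This proves Theorem~\ref{thm:main}. \qed


\appendix

\section{Quantum learning of affine functions}
\label{sec:affine}

We use the familiar query state of the binary Deutsch-Jozsa algorithm~\cite{dj,cemm}, whose answer register is proportional to $\ket{0}-\ket{1}$. For larger alphabets this register is usually put in a Fourier state, so that the oracle acts by a phase~\cite{ckl,bcw}. All we need is orthogonality, and for this $\ket{0}-\ket{1}$ works over every finite field.

\begin{lemagain}
An affine function $f:\F_q^n\to\F_q$ can be learned exactly with two quantum queries.
\end{lemagain}

\begin{proof}
Use the first query to find $f(0)$, and call an affine function a \emph{candidate} if it has this value at $0$. Apply the second query to the unit vector $(2q^n)^{-1/2}\sum_x\ket{x}(\ket{0}-\ket{1})$, obtaining
\[ \ket{\psi_f}=\frac{1}{\sqrt{2q^n}}\sum_{x\in\F_q^n}\ket{x}\bigl(\ket{f(x)}-\ket{f(x)+1}\bigr). \]
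Let $u\ne v$ be candidates, and let $N_c$ be the number of $x$ with $u(x)-v(x)=c$. Since $u-v$ is a non-zero linear form, $N_c=q^{n-1}$ for every $c\in\F_q$. Hence
\[ \langle\psi_u|\psi_v\rangle=\frac{2N_0-N_1-N_{-1}}{2q^n}=0. \]
(This includes characteristic $2$, where $N_1$ and $N_{-1}$ count the same set.) The states of the candidates are therefore orthonormal, and measuring in an orthonormal basis that contains them identifies $f$ with certainty.
\end{proof}

Theorem~\ref{thm:main}, like the theorem of~\cite{montanaro}, counts only queries, so no circuit for this measurement is required. If an explicit circuit is wanted, the second query and the measurement can be replaced by the usual one-query Fourier circuit~\cite{bcw,dhi}, leaving Section~2 unchanged.


\end{document}
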